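# Online Generalized Magician's Problem with Multiple Workers and Correlated Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Generalized Magician's Problem with Multiple Workers (GMPMW) when the costs of different tasks may be arbitrarily correlated. Rewards are fixed in advance by an adversary, and only the marginal cost distributions are announced. For every fixed number $L$ of workers and fixed reward intervals, we determine the limit of the optimal competitive ratio as the budget $K$ grows. It lies between $3/4$ and $1$ times the limiting guarantee of Wu et al. [2025] for independent costs, and both bounds are sharp. Our Priced Worker Assignment (PWA) algorithm attains this limit, and it recovers their limiting guarantee whenever the costs are independent. When all reward lower bounds are zero, we also determine the rate of convergence: the optimal ratio is $\left(3/4-\Theta(K^{-2/3})\right)/L$.

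## 1 INTRODUCTION

In the Generalized Magician's Problem (GMP) [Alaei et al., 2013], a decision maker with a limited budget must commit to each arriving task before learning its reward or its random cost. Wu et al. [2025] extended the problem to multiple workers and designed the Online Worker Assignment (OWA) algorithm.

However, OWA predicts resource consumption by convolving the announced cost distributions, which treats different tasks as independent. The motivating applications need not behave this way. Consecutive video chunks show similar scenes, and an overheated device stays hot for many tasks. Profiling can estimate the mean cost of a task, but it cannot readily recover the joint distribution of a long sequence.

In this paper, we ask what can be guaranteed when only the marginal distributions are trusted. A large budget no longer makes the total cost concentrate, and past costs need not predict future ones. The entire reward may also be hidden in one task, so every task needs its own guarantee.

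Our approach is to maintain a random price for the resource and to cap each worker's assignment probability in inverse proportion to it. The price cancels from its own expected increment, so its expectation can be controlled using marginal means alone.

**Main Results:**

- For any fixed workers and reward intervals, the optimal competitive ratio converges to the constant $\alpha_\infty$ in Eq. (3). PWA attains this limit, and knowing the joint cost distribution would not improve it.
- If $\rho$ is the limiting guarantee of OWA under independence, then $\frac34\rho\le\alpha_\infty\le\rho$. PWA achieves $\rho-o(1)$ on independent costs without being told that they are independent.
- When all reward lower bounds are $0$ and $K\ge10^6$, the optimal ratio lies between $(3/4-40K^{-2/3})/L$ and $(3/4-K^{-2/3}/410)/L$. This includes the single-worker GMP with correlated costs.

## 2 RELATED WORK

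### 2.1 GMP AND GMPMW

For independent costs, Alaei et al. [2013] obtained the ratio $1-K^{-1/2}$ in GMP. Alaei [2014] and Jiang et al. [2022] gave sharper bounds for 0-1 costs. Wu et al. [2025] proved that OWA is asymptotically optimal when all reward lower bounds are zero. All of these analyses use independence across tasks.

### 2.2 ONLINE DECISIONS UNDER CORRELATION

The closest result is due to Manshadi et al. [2023], who ration a divisible good among arbitrarily correlated demands. When expected demand equals supply, their optimal ex-ante fill rate is $3/4$, so this constant is not new. Their policy sees each demand before acting and uses conditional expectations of future demand. Our decision maker has neither kind of information, and must also choose among workers with hidden rewards. Our contributions are to attain the constant in this setting, to find its counterpart for multiple workers, and to identify the $K^{-2/3}$ correction.

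Prophet inequalities admit no constant ratio under arbitrary correlation [Hill and Kertz, 1992]. Positive results hold under pairwise independence [Caragiannis et al., 2021, Gupta et al., 2024], where Abdallah and Wajc [2026] study the cost of not knowing the joint distribution. We assume no form of independence among costs.

### 2.3 OTHER ONLINE OPTIMIZATION TECHNIQUES

Exponential resource prices are classical [Awerbuch et al., 1993], and prices have been combined with bandit learning in bandits with knapsacks [Immorlica et al., 2022]. Our learning routine is Exp3 [Auer et al., 2002] with relative-entropy projections [Herbster and Warmuth, 2001]. The first step in proving Theorem 5 is the standard duality for distributions with given marginals, used for example by Agrawal et al. [2012].

## 3 THE MAGICIAN'S PROBLEM WITH CORRELATED COSTS

### 3.1 PROBLEM FORMULATION

Each task $t\in[T]$ is either discarded or irrevocably assigned to one worker $l\in[L]$. An assignment earns $u_{t,l}\in[\underline u_l,\overline u_l]$ and costs $r_{t,l}\in[0,1]$. The intervals are known, with $\underline u_l\ge0$ and $\overline u_l>0$. As in Wu et al. [2025], the budget $K\ge1$ satisfies

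$$\sum_t m_t\le K,\qquad\text{where } m_t=\frac1L\sum_l\mathbb E[r_{t,l}].\tag{1}$$

A task whose cost exceeds the remaining budget earns nothing and ends the run. Hence the attempted tasks always have total cost at most $K+1$.

### 3.2 ONLINE ENVIRONMENT AND COMPETITIVE RATIO

Before the run, an adversary fixes $T$, the rewards, and an **arbitrary joint distribution** of the cost array $(r_{t,l})$. The algorithm's coins are independent of this array. When task $t$ arrives, the algorithm sees the unconditional marginal distribution of each $r_{t,l}$. It observes $u_{t,l}$ and $r_{t,l}$ only after assigning task $t$ to worker $l$.

Let $\mathrm{OPT}$ be the offline optimum on a sample path. An algorithm is $\alpha$-competitive if $\mathbb E[\mathrm{ALG}]\ge\alpha\sup\mathrm{OPT}$ on every instance, with the supremum taken over sample paths. Let $\alpha_K^*$ be the supremum of the achievable ratios. We have

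$$\mathbb E[\mathrm{OPT}]\le\sup\mathrm{OPT}\le U:=\sum_t\max_l u_{t,l}.$$

We prove our guarantees against $U$ and our impossibility results against $\mathbb E[\mathrm{OPT}]$, so they hold for all three benchmarks.

For a vector $v$, let $\mathrm{av}(v)$ be the average of its entries. Define $v^{(k)}\in\mathbb R^L$ by $v^{(k)}_k=1$ and $v^{(k)}_l=\underline u_l/\overline u_k$ for $l\ne k$. Put

$$V=\mathrm{conv}\{v^{(1)},\dots,v^{(L)}\},\qquad \rho=\min_{v\in V}\mathrm{av}(v).$$

The program defining OWA's guarantee maximizes $\min_k\langle v^{(k)},\gamma\rangle$. It requires $\gamma_l<1/L$ and permits $\gamma_l=(1-K^{-1/2})/L$, so its value tends to $\rho$.

For $s\ge0$ and $v\ge0$, define

$$Q(s)=\Big\{x\ge0:\ \sum_lx_l\le1,\ \ Ls\,x_l\le1\ \forall l\Big\},\qquad \psi_v(s)=\max_{x\in Q(s)}\langle v,x\rangle.\tag{2}$$

Thus $\psi_v(k/L)$ is the average of the $k$ largest entries of $v$, and $\psi_v(s)=\mathrm{av}(v)/s$ for $s\ge1$. Finally, let

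$$\Psi(v)=\inf_{S\ge0,\ \mathbb E S\le1}\mathbb E[\psi_v(S)],\qquad \alpha_\infty=\inf_{v\in V}\Psi(v).\tag{3}$$

The random variable $S$ represents a load factor shared by all tasks.

## 4 WORKER ASSIGNMENT ALGORITHM DESIGN

PWA divides the tasks into consecutive blocks and uses one price per block. Sections 4.1–4.3 describe its phases. Section 4.4 gives a second algorithm for the sharp convergence rate.

### 4.1 PRE-CALCULATION PHASE

For $K\ge10^4$, PWA sets

$$B=\lceil\sqrt K\rceil,\quad W=K^{3/4},\quad \kappa=\frac{e^{B/W}-1}{B},\quad \sigma=\frac{K-B-W\ln K}{\kappa WK}.$$

Then $0<\sigma<1$ and $\sigma=1-O(K^{-1/4}\ln K)$. Each block has $B$ tasks, except that the last may be shorter. The first price is $s_1=1/\sigma$. The learning rate is $\eta=\sqrt{2\ln L/(BL)}$ if some $\underline u_l>0$, and $\eta=0$ otherwise.

### 4.2 WORKER-ASSIGNMENT PHASE

In block $j$, PWA follows the first applicable rule.

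1. If less than $B$ of the budget remains at the start of the block, discard the whole block.
2. If $s_j\ge1$, assign each task to worker $l$ with probability $1/(Ls_j)$, and discard it with the remaining probability.
3. Otherwise, initialize $x_t$ to the uniform distribution. For each task, draw a worker $l_t\sim x_t$ and update

$$\hat\ell_{t,l}=\frac{\mathbf 1\{l_t=l\}}{x_{t,l}}\Big(1-\frac{u_{t,l}}{\max_k\overline u_k}\Big),\qquad x_{t+1}=\operatorname*{arg\,min}_{x\in Q(s_j),\ \sum_l x_l=1}\big\{\eta\langle\hat\ell_t,x\rangle+\mathrm{KL}(x\|x_t)\big\}.$$

Rule 1 prevents any budget overflow. Under every rule, the vector of assignment probabilities belongs to $Q(s_j)$.

### 4.3 PRICE-CALIBRATION PHASE

Let $C_j$ be the resource consumed in block $j$, and let $M_j$ be the sum of $m_t$ over that block. The next price is

$$s_{j+1}=s_j\exp(C_j/W-\sigma\kappa M_j).\tag{4}$$

### 4.4 FILTERED WORKER ASSIGNMENT (FWA)

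FWA adjusts one acceptance probability after every task. It reacts quickly near the two ends of the budget horizon and slowly in the middle. For $K\ge10^6$, set

$$\epsilon=\tfrac14+40K^{-2/3},\qquad g(a)=\max\{a,\tfrac18\},\qquad \mathcal W(\tau)=\big(512+\min\{\tau,K-\tau\}\big)^{2/3}.$$

Let $W_t=\mathcal W(m_1+\dots+m_t)$ and $a_1=1$. FWA accepts task $t$ with probability $\max\{a_t,0\}$ and gives an accepted task to a uniformly random worker. Let $c_t$ be the resulting consumption, with $c_t=0$ for a discarded task. The update is

$$a_{t+1}=a_t-\frac{c_t}{W_t\,g(a_t)}+\frac{m_t}{\epsilon W_t}(1-a_t).\tag{5}$$

### 4.5 COMPLEXITY ANALYSIS

Both algorithms use the announced distributions only through $m_t$. Given $m_t$, FWA needs $O(1)$ operations per task. PWA needs $O(L\log L)$, since its projection can be computed by sorting.

## 5 THEORETICAL ANALYSIS

### 5.1 COMPETITIVE RATIO OF THE PWA ALGORITHM

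We first control the price, and then convert this control into a reward guarantee.

**Theorem 1.** *(Bounded Expected Price) For $K\ge10^4$ and every joint cost distribution, PWA satisfies $\mathbb E[\sigma s_j]\le1$ for all $j$.*

*Proof.* (Sketch of Proof) The price increment is proportional to $s_j$, while assignment probabilities are at most $1/(Ls_j)$. These factors cancel before we average over the costs. See Appendix A.1 for the full proof. □

Let $\chi=\max_l\overline u_l/\max_l\underline u_l$ if some $\underline u_l>0$, and $\chi=0$ otherwise.

**Theorem 2.** *(Competitive Ratio) For $K\ge10^4$ and every joint cost distribution, PWA satisfies*

$$\mathbb E[\mathrm{ALG}]\ge\Big(\sigma\alpha_\infty-\frac1K-\chi\sqrt{\frac{2L\ln L}{B}}\Big)U.$$

*For fixed workers and reward intervals, this ratio is $\alpha_\infty-O(K^{-1/4}\ln K)$. If the cost vectors of different tasks are independent, PWA also achieves $\rho-O(K^{-1/8})$.*

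*Proof.* (Sketch of Proof) Within a block, PWA nearly matches the best vector in $Q(s_j)$. By Theorem 1, $\sigma s_j$ is an admissible choice of $S$ in Eq. (3). See Appendix A.2 for the full proof. □

**Proposition 1.** *(Closed Forms)*

1. *For all reward intervals, $\frac34\rho\le\alpha_\infty\le\rho$.*
2. *If all reward lower bounds are zero, or all intervals coincide, then $\alpha_\infty=\frac34\rho$.*
3. *For two workers with constant rewards $1$ and $b\in(0,1]$, we have $\alpha_\infty=\big(1-\frac{b^2}{(1+b)^2}\big)\rho$.*

The proof is in Appendix A.3. Part 3 shows that unequal workers can offset the effect of correlation. When costs turn out low, the algorithm shifts tasks toward the better worker.

### 5.2 OPTIMALITY OF THE PWA ALGORITHM

**Theorem 3.** *(Asymptotic Optimality) For every $K\ge1$ and all reward intervals, no algorithm has competitive ratio above $(1+1/K)\alpha_\infty$, even if it is told the joint cost distribution. Consequently, for fixed workers and intervals, $\lim_{K\to\infty}\alpha_K^*=\alpha_\infty$.*

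*Proof.* (Sketch of Proof) The adversary draws one load factor $S$ and distributes it among the workers according to a dual solution of Eq. (2). See Appendix A.4 for the full proof. □

### 5.3 TIGHTNESS OF THE CONVERGENCE RATE

**Theorem 4.** *(Worker Assignment Guarantee) Let $K\ge10^6$. For every joint cost distribution, FWA never exceeds the budget and assigns each task to each worker with probability at least $(3/4-40K^{-2/3})/L$. Its competitive ratio is at least $\rho\,(3/4-40K^{-2/3})$.*

*Proof.* (Sketch of Proof) Dividing by $g(a_t)$ gives a linear recursion bounding $\mathbb E[a_t]$. A potential function bounds consumption on every sample path. See Appendix A.5 for the full proof. □

**Theorem 5.** *(Tight Rate) If all reward lower bounds are zero, only marginal distributions are announced, and $K\ge10^6$, then*

$$\frac34-40K^{-2/3}\ \le\ L\alpha_K^*\ \le\ \frac34-\frac{K^{-2/3}}{410}.$$

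*Proof.* (Sketch of Proof) Duality bounds each rejection probability by an affine function of earlier costs. A ratio very close to $3/(4L)$ forces most of the weight in these functions onto recent tasks. Evenly spread costs then contradict the budget constraint. See Appendix A.6 for the full proof. □

**Remark 1.** Wu et al. [2025] require positive costs with continuous densities. Theorems 3 and 5 remain true under this restriction, as shown in Appendix A.7.

## 6 COMPARISON WITH OWA BY EXAMPLE

We illustrate what correlation can do to a predicted threshold. The example applies OWA's update rules to two-point costs, so it lies outside the density assumption of the original analysis.

With one worker, OWA sets $\gamma=1-K^{-1/2}$ and computes the $\gamma$-quantile $\theta_t$ of its consumption under independence. It rejects when consumption exceeds $\theta_t$. Otherwise it accepts with probability $\gamma/\phi_t$, where $\phi_t$ is the predicted mass at or below $\theta_t$.

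Let $K$ be large, let $\xi=K^{-1/4}$, and give each cost the Bernoulli$(1-\xi)$ distribution. Let $n$ be the least integer with $(\gamma(1-\xi))^n\le1-\gamma$, so $n=O(K^{1/4}\ln K)$. For $t\le n$, the predicted mass at consumption $t-1$ exceeds $1-\gamma$. Hence $\theta_t=t-1$ and $\phi_t=1$, whereas $\theta_{n+1}<n$.

Now make all costs equal to the same Bernoulli variable, and put the only nonzero reward on task $n+1$. OWA rejects this task with probability at least $(1-\xi)\gamma^n$. Its ratio on this instance is therefore $O(K^{-1/4}\ln K)$, while PWA and FWA both achieve at least $3/4-o(1)$.

## 7 CONCLUSION

We determined the optimal limiting competitive ratio of GMPMW with arbitrarily correlated costs and rewards fixed in advance. In the limit, correlation removes at most one quarter of OWA's guarantee, and PWA loses none of it when costs are independent. With zero reward lower bounds, the optimal ratio is $(3/4-\Theta(K^{-2/3}))/L$. We have not optimized the numerical constants, and the exact rate for general reward intervals remains open.

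## References

S. Abdallah and D. Wajc. Price of Ignorance in Pairwise-Independent Prophet Inequalities. arXiv:2612.01408, 2026.

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of Correlations in Stochastic Optimization. *Operations Research*, 2012.

S. Alaei. Bayesian Combinatorial Auctions: Expanding Single Buyer Mechanisms to Many Buyers. *SIAM Journal on Computing*, 2014.

S. Alaei, M. Hajiaghayi, and V. Liaghat. The Online Stochastic Generalized Assignment Problem. In *APPROX*, 2013.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The Nonstochastic Multiarmed Bandit Problem. *SIAM Journal on Computing*, 2002.

B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-Competitive On-Line Routing. In *FOCS*, 1993.

I. Caragiannis, N. Gravin, P. Lu, and Z. Wang. Relaxing the Independence Assumption in Sequential Posted Pricing, Prophet Inequality, and Random Bipartite Matching. In *WINE*, 2021.

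A. Gupta, J. Hu, G. Kehne, and R. Levin. Pairwise-Independent Contention Resolution. arXiv:2406.15876, 2024.

M. Herbster and M. Warmuth. Tracking the Best Linear Predictor. *Journal of Machine Learning Research*, 2001.

T. Hill and R. Kertz. A Survey of Prophet Inequalities in Optimal Stopping Theory. *Contemporary Mathematics*, 1992.

N. Immorlica, K. Sankararaman, R. Schapire, and A. Slivkins. Adversarial Bandits with Knapsacks. *Journal of the ACM*, 2022.

J. Jiang, W. Ma, and J. Zhang. Tight Guarantees for Multi-unit Prophet Inequalities and Online Stochastic Knapsack. In *SODA*, 2022.

V. Manshadi, R. Niazadeh, and S. Rodilitz. Fair Dynamic Rationing. *Management Science*, 2023.

R. Wu, W. Bao, B. Liang, and L. Ge. Online Generalized Magician's Problem with Multiple Workers. In *UAI*, PMLR 286:4565–4596, 2025.

## A PROOF OF THEOREMS 1–5 AND PROPOSITION 1

We use two elementary facts throughout. First, $\sigma Q(\sigma s)\subseteq Q(s)$ for $0<\sigma\le1$, and $Q(s)$ contains the constant vector with entries $\min\{1,1/s\}/L$. Therefore

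$$\psi_v(s)\ge\sigma\psi_v(\sigma s),\qquad \psi_v(s)\ge\mathrm{av}(v)\min\{1,1/s\}\ge\mathrm{av}(v)(1-s/4).\tag{6}$$

Second, if worker $k$ has the largest reward on task $t$, then $u_t\ge u_{t,k}v^{(k)}$ coordinatewise. For any set of tasks, write $w=\sum_tu_t$ and $U'=\sum_t\max_lu_{t,l}$. Then $w\ge U'v$ for some $v\in V$. Since $\Psi$ is monotone and positively homogeneous,

$$\Psi(w)\ge\alpha_\infty U',\qquad \mathrm{av}(w)\ge\rho U'.\tag{7}$$

### A.1 THEOREM 1

Put $y_j=\sigma s_j$, so $y_1=1$. Let $R_j$ be the sum of $\frac1L\sum_lr_{t,l}$ over block $j$, so $\mathbb E R_j=M_j$. Let $\mathcal F_j$ be generated by the entire cost array and the coins used before block $j$. The cap on assignment probabilities gives

$$y_j\,\mathbb E[C_j\mid\mathcal F_j]\le\sigma R_j.\tag{8}$$

Since $0\le C_j\le B$, convexity gives $e^{C_j/W}\le1+\kappa C_j$. If $\mathbb Ey_j\le1$, then Eqs. (4) and (8) yield

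$$\mathbb Ey_{j+1}\le(1+\sigma\kappa M_j)e^{-\sigma\kappa M_j}\le1.$$

The theorem follows by induction. □

### A.2 THEOREM 2

Let $w_j$ be the sum of the reward vectors in block $j$, and let $U_j$ be the sum of their largest entries. Both are deterministic.

**Some reward lower bound is positive.** We bound the block's expected reward given $\mathcal F_j$ under each rule.

Under Rule 1, earlier consumption exceeds $K-B$. By Eqs. (1) and (4),

$$s_j\ge y_j\ge\exp\big((K-B)/W-\sigma\kappa K\big)=K.$$

Thus $\psi_{w_j}(s_j)\le U_j/K$. Under Rule 2, the expected reward equals $\psi_{w_j}(s_j)$.

Under Rule 3, the maximum defining $\psi_{w_j}(s_j)$ is attained at a probability vector $x$. The iterate $x_{t+1}$ is the relative-entropy projection of the distribution proportional to $x_{t,l}e^{-\eta\hat\ell_{t,l}}$. The Pythagorean inequality and $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give

$$\mathrm{KL}(x\|x_{t+1})\le\mathrm{KL}(x\|x_t)-\eta\langle\hat\ell_t,x_t-x\rangle+\frac{\eta^2}{2}\sum_lx_{t,l}\hat\ell_{t,l}^2.$$

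The estimates are unbiased, the last sum has expectation at most $L$, and the initial divergence is at most $\ln L$. For $L\ge2$, the expected reward therefore falls short of $\psi_{w_j}(s_j)$ by at most

$$\Delta=\max_l\overline u_l\Big(\frac{\ln L}{\eta}+\frac{\eta BL}{2}\Big)=\max_l\overline u_l\sqrt{2BL\ln L}.$$

For $L=1$, there is no shortfall.

Rule 3 is not used in the first block, because $s_1>1$. There are at most $T/B$ other blocks, and $U\ge T\max_l\underline u_l$. With $\beta=1/K+\chi\sqrt{2L\ln L/B}$, we obtain

$$\mathbb E[\mathrm{ALG}]\ge\sum_j\mathbb E[\psi_{w_j}(s_j)]-\beta U.\tag{9}$$

By Eqs. (6)–(7) and Theorem 1, each summand is at least $\sigma\Psi(w_j)\ge\sigma\alpha_\infty U_j$.

**All reward lower bounds are zero.** Now $\eta=0$, so Rule 3 assigns uniformly. The bound for Rule 1 is unchanged, and Eq. (7) gives

$$\mathbb E[\mathrm{ALG}]\ge\sigma\rho\sum_jU_j\,\mathbb E[\min\{1,1/y_j\}]-\beta U.\tag{10}$$

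Each expectation is at least $1-\mathbb Ey_j/4\ge3/4$. Proposition 1(2) gives the claimed ratio.

**Independent costs.** Eq. (10) holds in both cases above, since it also follows from Eq. (9). Under independence, $R_j$ is independent of $y_j$. For an integer $k\ge1$, convexity gives

$$e^{kC_j/W}\le1+\frac{e^{kB/W}-1}{B}C_j\le1+k\kappa e^{(k-1)B/W}C_j.$$

Combining this with Eq. (8),

$$\mathbb Ey_{j+1}^k\le e^{-k\sigma\kappa M_j}\Big(\mathbb Ey_j^k+k\sigma\kappa M_j\,e^{(k-1)B/W}\,\mathbb Ey_j^{k-1}\Big).$$

Induction on $j$, simultaneously for all $k$, gives $\mathbb Ey_j^k\le e^{k(k-1)B/(2W)}$. For $k=\lceil\sqrt{W/B}\rceil$, this is at most $e$. Also,

$$\min\{1,1/y\}\ge1-(y-1)^+\ge1-y^k/k.$$

Each expectation in Eq. (10) is therefore at least $1-e/k=1-O(K^{-1/8})$. □

### A.3 PROPOSITION 1

Eq. (6) gives $\Psi(v)\ge\frac34\mathrm{av}(v)$, and the choice $S=1$ gives $\Psi(v)\le\mathrm{av}(v)$. This proves Part 1.

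In Part 2, the average of the vectors $v^{(k)}$ is $\rho\mathbf 1$. Taking $S$ uniform on $\{0,2\}$ gives $\Psi(\rho\mathbf 1)\le\frac34\rho$.

In Part 3, every vector in $V$ dominates $v=(1,b)\in V$. We claim that

$$\psi_v(s)+\frac{s}{2(1+b)}\ge1\qquad(s\ge0).$$

For $s\le1/2$, we have $\psi_v(s)=1$. For $1/2\le s\le1$, we have $\psi_v(s)=b+\frac{1-b}{2s}$, and AM–GM bounds the left side below by $b+\sqrt{(1-b)/(1+b)}\ge1$. For $s\ge1$, we have $\psi_v(s)=\frac{1+b}{2s}$, and AM–GM again proves the claim.

Equality holds at $s=0$ and $s=1+b$, and some distribution on these two points has mean $1$. Hence $\alpha_\infty=1-\frac1{2(1+b)}$. Dividing by $\rho=(1+b)/2$ finishes the proof. □

### A.4 THEOREM 3

Fix $v=\sum_k\pi_kv^{(k)}\in V$ and a finitely supported $S\ge0$ with $\mathbb ES\le1$. Finite support suffices in Eq. (3), because $\psi_v$ is bounded and continuous and $S$ can be approximated from below.

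**Rewards.** Let $Z=(\sum_k\pi_k/\overline u_k)^{-1}$. Independently for each of $T$ tasks, choose the admissible reward vector $\overline u_kv^{(k)}$ with probability $Z\pi_k/\overline u_k$. Then $\mathbb Eu_t=Zv$ and $\mathbb E\max_lu_{t,l}\ge Z$.

**Costs.** For $s>0$, duality in Eq. (2) gives $\mu\ge0$ and $z\in\mathbb R_+^L$ with $v\le\mu\mathbf 1+z$ and $\psi_v(s)=\mu+\mathrm{av}(z)/s$. Put $b=\mathrm{av}(z)/s$ and $\lambda=z/b$, with $\lambda=0$ if $b=0$. For $s=0$, take $\mu=\max_lv_l$, $b=0$, and $\lambda=0$. In every case,

$$v\le\mu\mathbf 1+b\lambda,\qquad \mu+b=\psi_v(s),\qquad \mathrm{av}(\lambda)\le s.$$

Independently of the rewards, draw $S$ once. Given $S$, draw the costs $r_{t,l}$ as independent Bernoulli variables with means $K\lambda_l(S)/T$. For large $T$ these are valid probabilities, and Eq. (1) holds.

**Comparison.** Condition on $S=s$, and let $N_l$ be the expected number of tasks given to worker $l$. The decision on a task is independent of that task's rewards and costs. Therefore

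$$\sum_lN_l\le T,\qquad \frac KT\sum_l\lambda_lN_l\le K+1,$$

and the expected reward is at most

$$Z\sum_lv_lN_l\le ZT\big(\mu+b(1+1/K)\big)\le ZT(1+1/K)\psi_v(s).$$

The offline solution can use each task's best worker whenever that worker has zero cost. Thus $\mathbb E[\mathrm{OPT}]\ge(1-O(1/T))ZT$.

Average the competitive guarantee over the reward sequences and let $T\to\infty$. This gives $\alpha\le(1+1/K)\mathbb E\psi_v(S)$, whether or not the algorithm knows the cost distribution. Taking infima proves the bound, and Theorem 2 gives the limit. □

### A.5 THEOREM 4

We analyze FWA without enforcing the budget and show that it consumes at most $K$. Write Eq. (5) as $a_{t+1}=a_t-p_t+q_t$, where $p_t=c_t/(W_tg(a_t))$.

Since $W_t\ge64$ and $\epsilon\ge1/4$, the update keeps $a_t\le1$. A decrease occurs only when $a_t>0$, and its size is at most $1/8$. Hence

$$-\tfrac18\le a_t\le1,\qquad 0\le p_t\le\frac8{W_t},\qquad 0\le q_t\le\frac{4.5\,m_t}{W_t}.\tag{11}$$

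**Assignment probability.** Condition on the entire cost array and the earlier coins. Since $\max\{a_t,0\}\le g(a_t)$, the conditional expectation of $c_t/g(a_t)$ is at most $\frac1L\sum_lr_{t,l}$. Thus

$$\mathbb E[1-a_{t+1}]\le\Big(1-\frac{m_t}{\epsilon W_t}\Big)\mathbb E[1-a_t]+\frac{m_t}{W_t}.$$

By induction, $\mathbb E[1-a_t]\le\epsilon$. Each worker therefore receives each task with probability at least $(1-\epsilon)/L$.

**Budget.** Fix a sample path. Append steps with $c_t=0$ and $m_t\le1$ until $\sum_tm_t=K$, so that $W_0=W_T=64$.

On an interval of length at most $1$, the function $\mathcal W$ varies by a factor of at most $1.01$. Also, $|\mathcal W'|=\frac23\mathcal W^{-1/2}$ except at $K/2$. Consequently,

$$|W_t-W_{t-1}|\le\frac{m_t}{\sqrt{W_t}},\qquad H:=\sum_t\frac{m_t}{W_t}\le1.01\int_0^K\frac{d\tau}{\mathcal W(\tau)}\le5K^{1/3}.$$

Let $G(a)=\int_{1/2}^ag(z)\,dz$ and $d_t=a_t-1/2$. Then

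$$|G(a_t)|\le|d_t|,\qquad g(a_t)(1-a_t)\le\frac{1-d_t^2}{4}.$$

For $a_t\ge1/8$, the second inequality follows from $a_t(1-a_t)=1/4-d_t^2$. For $a_t<1/8$, its left side is at most $36/256$ and its right side is at least $39/256$.

Because $g$ is 1-Lipschitz,

$$W_t\big(G(a_{t+1})-G(a_t)\big)\le-c_t+\frac{m_t(1-d_t^2)}{4\epsilon}+\frac{W_t}{2}(p_t^2+q_t^2).$$

Moreover, AM–GM gives

$$(W_t-W_{t-1})G(a_t)\le\frac{m_t|d_t|}{\sqrt{W_t}}\le\frac{m_td_t^2}{4\epsilon}+\frac{\epsilon m_t}{W_t}.$$

Add these two inequalities and sum over $t$. The left side telescopes to $64(G(a_{T+1})-G(1))\ge-72$.

By Eq. (11), $\sum_tq_t\le4.5H$ and $\sum_tp_t=a_1-a_{T+1}+\sum_tq_t\le9/8+4.5H$. Hence

$$\sum_t\frac{W_t}{2}(p_t^2+q_t^2)\le\sum_t(4p_t+2.25q_t)\le4.5+28.125H.$$

Since $K\ge10^6$ and $\epsilon\le0.254$, we conclude that

$$\sum_tc_t\le\frac K{4\epsilon}+77+29H\le\frac K{4\epsilon}+146K^{1/3}.$$

Finally, $K-K/(4\epsilon)=160K^{1/3}/(1+160K^{-2/3})\ge157K^{1/3}$. The budget is never exceeded, and Eq. (7) gives the competitive ratio. □

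### A.6 THEOREM 5

Here $\rho=1/L$, so Theorem 4 gives the first inequality. For the second, put

$$J=\lceil K^{1/3}\rceil,\qquad \delta=\frac1{400J^2},\qquad \varepsilon=\frac14+\delta.$$

Since $100\le J\le1.01K^{1/3}$, we have $\delta\ge K^{-2/3}/410$. Suppose that an algorithm is $\alpha$-competitive with $L\alpha>3/4-\delta$.

Choose a large multiple $n$ of $J$ such that $p=K/n\le1/6$ and $1-L\alpha\le(1-p)\varepsilon$. Consider $n$ tasks with zero rewards. On each task, all workers share one cost, whose marginal distribution is Bernoulli$(p)$.

Let $a_t(A)$ be the probability that the algorithm attempts task $t$ when $A\subseteq[n]$ is the set of unit-cost tasks. This depends only on $A\cap[t-1]$, and not on the joint distribution. For every $A$,

$$\sum_{t\in A}a_t(A)\le K+1.\tag{12}$$

**Step 1: affine bounds on rejection.** Changing the single reward $u_{t,l}$ to $\overline u_l$ does not affect the decision on task $t$, and makes $\mathrm{OPT}=\overline u_l$. So this assignment must have probability at least $\alpha$. Summing over workers, $\mathbb E[a_t(A)]\ge L\alpha$ for every distribution of $A$ with marginals $p$.

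Apply linear programming duality to the maximization of $\mathbb E[1-a_t(A)]$ over such distributions on subsets of $[t-1]$. We obtain real numbers $e_t$ and $z_{it}$ with

$$1-a_t(A)\le e_t+\sum_{i\in A,\,i<t}z_{it}\quad\text{for all }A,\qquad e_t+p\sum_{i<t}z_{it}\le1-L\alpha.$$

Choosing $A=\{i<t:z_{it}<0\}$ shows that $e_t\ge\sum_i\max\{-z_{it},0\}\ge0$. Put $\omega_{it}=\max\{z_{it},0\}$. Then $(1-p)e_t+p\sum_i\omega_{it}\le1-L\alpha$, and so

$$e_t+p\sum_{i<t}\omega_{it}\le\varepsilon.\tag{13}$$

Together with Eq. (12), the affine bounds imply

$$|A|-K-1\le\sum_{t\in A}e_t+\sum_{i,t\in A,\ i<t}\omega_{it}\qquad\text{for every }A\subseteq[n].\tag{14}$$

We will average Eq. (14) over two distributions. Write

$$F(y)=\varepsilon y^2-y+1=(y-2)^2/4+\delta y^2.$$

**Step 2: little weight crosses any cut.** For $h\in[n]$, let $X_h=p^2\sum_{i\le h<t}\omega_{it}$. Set $y=2+6\sqrt\delta\le3$. Include tasks in $A$ independently, with probability $2p$ for $t\le h$ and $yp$ for $t>h$. Eqs. (13)–(14) give

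$$2ph+y(K-ph)-K-1\le4\varepsilon ph+y^2\varepsilon(K-ph)-y(y-2)X_h.$$

Rearranging,

$$12\sqrt\delta\,X_h\le phF(2)+(K-ph)F(y)+1\le18\delta K+1.$$

Since $J^2\le0.0103K$, it follows that

$$JX_h\le\frac{3K}{40}+\frac{5J^2}{3}\le\frac K{10}.\tag{15}$$

**Step 3: evenly spread costs.** Divide $[n]$ into $J$ consecutive cells of size $N=n/J$. Every pair in different cells crosses a cell boundary. By Eq. (15), the sum of $p^2\omega_{it}$ over these pairs is at most $K/10$.

Let $k=\lceil2K/J\rceil$, and now set $y=kJ/K\in[2,2+J/K]$ and $\theta=1/(2k)$. Form $A$ by choosing a uniformly random $k$-subset of each cell, independently across cells.

Each task is included with probability $k/N=yp\le1/2$. A pair in different cells is included with probability $y^2p^2$. A pair in the same cell is included with probability

$$\frac{k(k-1)}{N(N-1)}=y^2p^2\Big(1-\frac{N-k}{k(N-1)}\Big)\le(1-\theta)y^2p^2.$$

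Using $y\le(1-\theta)y^2$ and $e_t\ge0$, Eqs. (13)–(14) give

$$yK-K-1\le y^2K\Big((1-\theta)\varepsilon+\frac\theta{10}\Big)\le y^2K\Big(\varepsilon-\frac{3\theta}{20}\Big).$$

Since $\theta y^2K=yJ/2\ge J$, we obtain

$$\frac{3J}{20}\le KF(y)+1\le\frac{J^2}{4K}+\frac{9K}{400J^2}+1\le\frac{9J}{400}+\frac54.$$

This is false for $J\ge100$, which completes the proof. □

### A.7 CONTINUOUS COST DISTRIBUTIONS

Take either impossibility construction, and let $T$ be its number of tasks. Replace each cost $r\in\{0,1\}$ by $(1-\zeta)r+\zeta\xi$. The variables $\xi$ are independent of each other and of everything else. They have a continuous density supported in $(0,1)$ and mean at most $K/T$. The new costs are positive, have continuous marginal densities, and satisfy Eq. (1).

Choose $\zeta>0$ so that $\zeta T\le K$ and $(1-\zeta)(\lfloor K\rfloor+1)>K$. The offline solution can still afford all assignments with $r=0$, using at most one per task. An online algorithm can attempt at most $\lfloor K\rfloor+1$ assignments with $r=1$. Treating the variables $\xi$ as additional coins of the algorithm, both proofs apply unchanged. □
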